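# Weight and Condition: A Direct Proof of the Divide-and-Couple Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The divide-and-couple theorem of Domke and Sheldon splits the gap of a Monte Carlo variational bound into a divergence to the posterior and a conditional divergence. Its proof cites the chain rule for KL-divergence on general spaces, which carries all of the difficulty. We give a short proof that does not use this rule. The estimator is written as its conditional mean given the coupled sample, times a remainder. One equation then identifies both divergences as expected logarithms of these factors. The argument proves the full measure-theoretic theorem, and also covers estimators that can vanish and divergences that are infinite.

## 1 Introduction

Variational inference (VI) fits a distribution $q(z)$ to a posterior $p(z|x)$. It rests on the identity [15]

$$\log p(x)=\mathbb E_{q(\mathsf z)}\log\frac{p(\mathsf z,x)}{q(\mathsf z)}+\mathrm{KL}[q(\mathsf z)\,\|\,p(\mathsf z|x)].\tag{1}$$

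The first term on the right, the *evidence lower bound* (ELBO), falls short of $\log p(x)$ by exactly the error of $q$.

Other lower bounds have the form $\mathbb E\log R$, where $R\ge0$ is an unbiased estimator of $p(x)$. Importance sampling [1] and sequential Monte Carlo (SMC) [7, 11, 13] both supply such estimators. Domke and Sheldon [3] extended Eq. (1) to any estimator equipped with a *coupling*, a suitable rule for turning its internal randomness $\omega$ into a sample $z$. The gap $\log p(x)-\mathbb E\log R$ then equals the divergence from the law of that sample to the posterior, plus a conditional divergence over $\omega$.

This note asks: *how little is needed to prove that theorem?* The proof in [3] applies Eq. (1) on an extended space and then cites the KL chain rule. Its rigorous version uses three lemmas and two applications of the rule. That citation only relocates the work, since the theorem in turn contains the case of the chain rule being cited (Sec. 4). A full proof of the rule disintegrates two measures, establishes absolute continuity between their conditionals, factors a Radon–Nikodym derivative, and checks that the resulting divergences are measurable [8].

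We work under the sampling distribution alone. Set $W=R/p(x)$, $U=\mathbb E[W|\mathsf z]$ and $V=W/U$. The two divergences turn out to be $\mathbb E[-\log U]$ and $\mathbb E[-\log V]$, so the theorem reduces to $W=UV$. The complete proof is Sec. 6.

The theorem belongs to Domke and Sheldon, and conditioning a likelihood ratio is a classical device (Sec. 5). The contribution here is the shorter argument.

## 2 Setup and Motivation

Fix the data $x$. The target is a finite measure $p(dz,x)$ with total mass $p(x)>0$, and the posterior is $p(dz|x)=p(dz,x)/p(x)$. An algorithm draws $\omega\sim Q(d\omega)$, reports an estimate $R(\omega)\in[0,\infty)$, and then draws $\mathsf z\sim a(dz|\omega)$. We want to compare the law $Q(dz)$ of this output with the posterior.

### 2.1 Example

Take the antithetic example of [3]. Let $p(z,x)$ be a positive density on the real line, let $\omega$ have a Gaussian density $q$, and let $T$ be reflection about the mean of $q$. Set

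$$R(\omega)=\frac{p(\omega,x)+p(T\omega,x)}{2q(\omega)},\tag{2}$$

and choose $\mathsf z$ from $\{\omega,T\omega\}$ with probabilities proportional to $p(\cdot,x)$.

The pair $(\mathsf z,\omega)$ lies on two lines in the plane and has no Lebesgue density. Even here, the elementary chain rule for joint densities does not apply. The weight $R$, however, is an ordinary function, which suggests calculating with weights throughout.

### 2.2 Notation and Conventions

As in [3], the spaces $Z$ and $\Omega$ are standard Borel, $R$ is measurable, and $a$ is a Markov kernel. Expectations without a subscript are under $Q(dz,d\omega)=Q(d\omega)a(dz|\omega)$. Proofs follow the references.

The theorem refers to the conditional distribution $Q(d\omega|z)$. This is a Markov kernel satisfying

$$Q(dz,d\omega)=Q(dz)\,Q(d\omega|z).$$

On standard Borel spaces such a kernel exists and is unique up to a null set of $z$ [6, Ch. 8]. We also use Tonelli's theorem for kernels [6, Ch. 14]: for measurable $f\geq0$, the function $z\mapsto\int f(z,\omega)Q(d\omega|z)$ is measurable and has mean $\mathbb Ef$. By subtraction, this formula for $\mathbb Ef$ extends to any $f$ with integrable negative part.

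For probability measures, $\mathrm{KL}[\mu\|\nu]$ is $\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $+\infty$ otherwise. A conditional divergence given $\mathsf z$ is the divergence between the two conditionals at $z$, averaged over $Q(dz)$. We write $w\mu$ for the measure with density $w$ relative to $\mu$.

## 3 The Weight-and-Condition Argument

We first express the divergence to a reweighted measure in terms of the weight. Conditioning then supplies the two weights we need.

### 3.1 Weight

The following is the definition of KL-divergence with the ratio inverted.

**Lemma 1.** *Let $\mu$ be a probability measure and let $w\ge0$ satisfy $\mathbb E_\mu w=1$. Then $-\log w$ has integrable negative part, and*

$$\mathrm{KL}[\mu\,\|\,w\mu]=\mathbb E_\mu[-\log w]\in[0,\infty].$$

### 3.2 Condition

**Definition** ([3]). The pair $(R,a)$ is a *valid estimator-coupling pair* under $Q(d\omega)$ if, for every measurable $B\subseteq Z$,

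$$\int R(\omega)\,a(B|\omega)\,Q(d\omega)=p(B,x).\tag{3}$$

**Theorem 2** (Divide and couple [3]). *Let $(R,a)$ be a valid estimator-coupling pair under $Q(d\omega)$, and put*

$$Q(dz,d\omega)=Q(d\omega)\,a(dz|\omega),\qquad P^{\rm MC}(dz,d\omega,x)=R(\omega)\,Q(d\omega)\,a(dz|\omega).$$

*The first is a probability measure. The second has total mass $p(x)$ and $z$-marginal $p(dz,x)$. Moreover, in $[0,\infty]$,*

$$\log p(x)-\mathbb E\log R=\mathrm{KL}[Q(\mathsf z)\,\|\,p(\mathsf z|x)]+\mathrm{KL}[Q(\omega|\mathsf z)\,\|\,P^{\rm MC}(\omega|\mathsf z,x)].\tag{4}$$

We have moved $\mathbb E\log R$ to the left so that the identity also makes sense when this term is $-\infty$. The proof in [3] takes $R>0$ almost surely, whereas $R\ge 0$ suffices here.

The idea is to split the weight $W=R/p(x)$ into the part $U=\mathbb E[W|\mathsf z]$ that the output determines and the remainder $V=W/U$. Since $V$ has conditional mean one, reweighting by it leaves the law of $\mathsf z$ unchanged. So $U$ must be the weight that turns $Q(dz)$ into the posterior, and $V$ the weight that changes the conditional law of $\omega$. Lemma 1 then gives both divergences.

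### 3.3 Example

In Sec. 2.1, the left side of Eq. (3) is

$$\tfrac12\int\big[p(\omega,x)1_B(\omega)+p(T\omega,x)1_B(T\omega)\big]\,d\omega=p(B,x),$$

so the pair is valid. Since $R(T\omega)=R(\omega)$, we have $R(\omega)=R(\mathsf z)$. The output determines the entire weight, so $U(z)=R(z)/p(x)$ and $V=1$.

It follows that the output has density $p(z,x)/R(z)$ and that the conditional divergence vanishes. The gap of about $0.060$ reported for this example in [3] is therefore the posterior divergence itself.

## 4 Deriving the Chain Rule

Any comparison of proofs must count the cost of the chain rule, because the rule is itself an instance of the theorem.

**Corollary 3.** *Let $\nu\ll\mu$ be probability measures on a product $Z\times Y$ of standard Borel spaces. Then*

$$\mathrm{KL}[\mu\|\nu]=\mathrm{KL}[\mu(dz)\|\nu(dz)]+\int\mathrm{KL}[\mu(dy|z)\|\nu(dy|z)]\,\mu(dz).$$

This includes all mutually absolutely continuous pairs, which is the case used in [3]. Table 1 therefore compares Sec. 6 with the argument of [3] completed by a proof of the chain rule. We take Léonard's [8], the most direct complete proof we know of. A recent proof [12, Lem. A.21] goes through the same main steps.

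**Table 1:** What each route has to establish.

| Step | [3], completed by [8] | Sec. 6 |
|---|---|---|
| Conditional distributions | Both joint measures are disintegrated | Only $Q$ is; the other conditional is written down |
| Absolute continuity of conditionals | [8, Thm. 1.6(c)] | No argument needed |
| Factoring the joint derivative | [8, Thm. 1.6(c)], from two appendix propositions | $W=U\cdot(W/U)$ |
| Measurability of the divergence in $z$ | Variational formula and lower semicontinuity [8, Prop. 2.2, Cor. 2.3, Rem. 2.5] | It is an integral of $-\log V$ |
| Obtaining Eq. (4) | ELBO decomposition, then the chain rule | $\log W=\log U+\log V$ |

The saving has two sources. First, the usual proof differentiates the first argument of the divergence with respect to the second, so it conditions under one measure and integrates logarithms under the other. With the ratio inverted, both operations take place under $Q$. Second, we construct the target's conditional from its weight, so its derivative never has to be recovered afterwards. Léonard's result is broader in other respects: for instance, it allows unbounded reference measures, which Theorem 2 does not need.

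## 5 Conclusions

The divide-and-couple identity follows from conditioning the estimator once on its own output. The conditional mean gives the posterior divergence, and the remaining factor gives the conditional divergence.

The ingredients have earlier sources. Viewing an estimator as a change of measure is the "divide" step of [3], which follows Le et al. [7], and Lemma 1 is its normalized form. Eq. (3) is the proper-weighting condition of importance sampling [10]. The formulas for the marginal and conditional of a reweighted measure are the abstract Bayes rule. They appear in Léonard [8, Thm. 1.6(b),(d)], whose proof of the chain rule is the closest earlier argument. Taking logarithms of a factored ratio is also the last step of that proof and of the textbook proof for densities. What we remove is the work leading up to that step.

Related conditional calculations are common in Monte Carlo inference. Cremer et al. [2] and Naesseth et al. [13] use Jensen's inequality to bound the posterior divergence for importance sampling and SMC. Huggins and Roy [5] control the output law of SMC through conditional expectations of its likelihood estimate. Lew et al. [9, Thms. 1 and 4] identify the conditional mean of the weight and decompose the variational gap for recursive strategies specified by densities. Prada-Corral et al. [14, Thm. 5.1] use conditional Jensen to bound a $\chi^2$-divergence on countable spaces. These results either give inequalities or assume more structure, while Eq. (4) is an equality for every valid pair.

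## References

[1] Y. Burda, R. Grosse, and R. Salakhutdinov. Importance weighted autoencoders. *ICLR*, 2016.

[2] C. Cremer, Q. Morris, and D. Duvenaud. Reinterpreting importance-weighted autoencoders. arXiv:1704.02916, 2017.

[3] J. Domke and D. Sheldon. Divide and couple: Using Monte Carlo variational objectives for posterior approximation. *NeurIPS*, 2019. arXiv:1906.10115.

[4] R. M. Gray. *Entropy and Information Theory*. Springer, 2nd edition, 2011.

[5] J. H. Huggins and D. M. Roy. Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via $\infty$-ESS, and an application to particle Gibbs. arXiv:1503.00966, 2015.

[6] A. Klenke. *Probability Theory: A Comprehensive Course*. Springer, 2nd edition, 2014.

[7] T. A. Le, M. Igl, T. Rainforth, T. Jin, and F. Wood. Auto-encoding sequential Monte Carlo. *ICLR*, 2018.

[8] C. Léonard. Some properties of path measures. *Séminaire de Probabilités XLVI*, 2014. arXiv:1308.0217.

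[9] A. K. Lew, M. Cusumano-Towner, and V. K. Mansinghka. Recursive Monte Carlo and variational inference with auxiliary variables. *UAI*, 2022. arXiv:2203.02836.

[10] J. S. Liu. *Monte Carlo Strategies in Scientific Computing*. Springer, 2001.

[11] C. J. Maddison et al. Filtering variational objectives. *NeurIPS*, 2017.

[12] K. Mallik. Quotient EM under misspecification: Tight local rates and finite-sample bounds in general integral probability metrics. arXiv:2601.01051, 2026.

[13] C. A. Naesseth, S. W. Linderman, R. Ranganath, and D. M. Blei. Variational sequential Monte Carlo. *AISTATS*, 2018.

[14] M. Prada-Corral, Y. Emara, T. J. O'Donnell, R. Cotterell, and T. Vieira. A model of diverse sampling from language models. arXiv:2611.25003, 2026.

[15] L. K. Saul, T. Jaakkola, and M. I. Jordan. Mean field theory for sigmoid belief networks. *JAIR*, 4, 1996.

## 6 Proofs for the Main Argument (Sec. 3)

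**Proof of Lemma 1.** The inequality $-\log w\ge1-w$ shows that $-\log w$ has integrable negative part and nonnegative mean. If $w>0$ almost surely, then $d\mu/d(w\mu)=1/w$, and the formula is the definition of KL. Otherwise $\{w=0\}$ is null for $w\mu$ but not for $\mu$, and both sides are $+\infty$. ∎

**Proof of Theorem 2.** Since $a(Z|\omega)=1$, the measure $Q(dz,d\omega)$ has mass one. Eq. (3) says that $P^{\rm MC}$ has $z$-marginal $p(dz,x)$, and hence mass $p(x)$. Define

$$W=\frac{R}{p(x)},\qquad U(z)=\int W(\omega)\,Q(d\omega|z),\qquad V(z,\omega)=\frac{W(\omega)}{U(z)},$$

with $V=1$ wherever $U\in\{0,\infty\}$. Then $\int V\,Q(d\omega|z)=1$ for every $z$, and each of $W,U,V$ has mean one. Also $W=UV$ almost surely, because $U$ is almost surely finite and $\mathbb E[W1_{U=0}]=\mathbb E[U1_{U=0}]=0$. Thus

$$P^{\rm MC}(dz,d\omega|x)=W\,Q(dz)\,Q(d\omega|z)=\big[U\,Q(dz)\big]\,\big[V\,Q(d\omega|z)\big].$$

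The second bracket has mass one for every $z$. So the first bracket is the $z$-marginal $p(dz|x)$, and the second is the conditional $P^{\rm MC}(d\omega|z,x)$. Apply Lemma 1 to each, and average the second over $Q(dz)$:

$$\mathrm{KL}[Q(\mathsf z)\|p(\mathsf z|x)]=\mathbb E[-\log U],\qquad \mathrm{KL}[Q(\omega|\mathsf z)\|P^{\rm MC}(\omega|\mathsf z,x)]=\mathbb E[-\log V].$$

Since $\mathbb EU=\mathbb EV=1$, both integrands have integrable negative part. This justifies the averaging and lets us add the expectations, whether finite or not. Their sum is $\mathbb E[-\log W]=\log p(x)-\mathbb E\log R$. ∎

## 7 Measure-Theoretic Details

The proof is complete. This section checks that other readings of the last term in Eq. (4) give the same theorem.

**Versions of the conditionals.** The proof works for any version of $Q(d\omega|z)$. Two versions of $P^{\rm MC}(d\omega|z,x)$ agree outside a null set of $p(dz|x)=U\,Q(dz)$. If $U>0$ almost surely, as happens when $R>0$, that set is also $Q$-null, so the conditional divergence does not depend on the version. Otherwise $\mathbb E[-\log U]=\mathbb E[-\log W]=\infty$, and Eq. (4) holds whatever nonnegative value its last term takes.

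**The ratio definition.** For $R>0$, the supplement of [3] follows Gray [4], who defines conditional divergence as the expected logarithm of the joint Radon–Nikodym derivative divided by the marginal one. The derivatives of $Q$ with respect to the normalized $P^{\rm MC}$ are $1/W$ jointly and $1/U$ marginally. Their ratio is $1/V$, so this definition also gives $\mathbb E[-\log V]$.

## 8 Proof for Deriving the Chain Rule (Sec. 4)

**Proof of Corollary 3.** Take $\Omega=Z\times Y$, $Q(d\omega)=\mu$ and $R=d\nu/d\mu$, and let $a$ return the $Z$-coordinate of $\omega$. This pair is valid for $p(dz,x)=\nu(dz)$, with $p(x)=1$. By Lemma 1, the left side of Eq. (4) is $\mathrm{KL}[\mu\|\nu]$. The first term on the right is the divergence between the $Z$-marginals. The two conditional laws of $\omega$ are $\delta_z\otimes\mu(dy|z)$ and $\delta_z\otimes\nu(dy|z)$, whose divergence equals that of their second factors. ∎
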